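# Multi-loop LQG Control over Priced Delay Links: A log^{3/4} Law for Excess Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that sells latency to control loops must be able to deliver it. We consider independent LQG loops that share a free best-effort link and $D$ priced links with delays $1,\dots,D$. Each priced link has a hard capacity per time-step and an average load of at most $c$, where $c\ge1$. Even when the capacities cover the average loads, any manager that reassigns packets within one time-step can miss order $\sqrt{cD}$ purchased deadlines per step. We show that a causal manager which holds packets and later sends them on faster links misses only $O(\sqrt c\,\log^{3/4}D)$. This holds for the periodic schedules that price-taking loops choose, with independent uniform phases, and for two classes of event-triggered loops, with a class-dependent constant. On links fully loaded at rate $c$ by loops with periods at least $D$, no manager achieves a better order, even with knowledge of the future. If the network may also choose the sampling instants of periodic loops, $O(\sqrt c\,\log^{3/4}(cD))$ extra channels on the fastest link remove all misses without raising any loop's cost. Consequently, for capacities at most $c$, every cost vector that noise-independent schedules attain under average constraints is attained or improved under hard constraints, with $O(\sqrt{c+\log D}\,\log^{3/4}(cD))$ extra channels in total.

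## I. INTRODUCTION

In a networked control system, the delay between sensor and controller can be a service that is bought. Maity, Mamduhi, Hirche, Johansson and Baras [1] formulated this problem for one LQG loop that chooses among $D$ links, where a shorter delay has a higher price. They separated control from link selection and reduced the latter to a mixed integer linear program. They then asked how the links should be shared among several loops, and how prices could produce a desired utilization. The main obstacle is that prices regulate average demand, whereas capacity must be respected at every time-step.

The multi-loop model was studied in [2]. There, a resource manager moves requests to other links, within the same time-step, whenever a capacity is exceeded. The optimal policies are characterized by optimization problems. Pricing and scheduling of loops on a single class of service are treated in [3]–[5]. Replacing a per-step constraint by an average one goes back to Whittle [6].

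Hard capacity on a single link is the subject of windows, or pinwheel, scheduling. Periodic requests of total rate $h$ can be served on $h+O(\log(h+2))$ channels [7]. One channel suffices when $h\le5/6$ [8], and deciding feasibility is NP-hard [9]. Applying such results link by link requires a reserve that grows at least linearly in $D$.

Our analysis draws on up-right matching, which arose in the study of bin packing [10], [11]. Among $n$ independent uniform points of two colors in a square, the best up-right matching leaves order $\sqrt n\log^{3/4}n$ points unmatched. The lower bound is due to Shor [11], and the upper bound to Leighton and Shor [12] and Rhee and Talagrand [13]. The exponent $3/4$, the greedy matching rule and the multiscale treatment of boundary curves come from these works.

In this article we show that all delay classes can share one small reserve. A packet may wait and then use a faster link, so link management is an up-right matching in the plane of release times and deadlines. Control traffic, however, does not consist of independent points. The packets of a periodic loop remain perfectly correlated forever. We prove the $\log^{3/4}$ bound for independent loops under a condition on their packet counts in single intervals, which allows such correlation (Theorem 2). The bound is tight for equally and fully loaded links with long periods (Theorem 3). We then obtain schedules that never violate a hard capacity (Theorem 4). Finally, we answer the sharing and pricing questions of [1] for noise-independent schedules and average cost, up to a reserve that is polylogarithmic in $D$ (Theorem 5).

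## II. PROBLEM FORMULATION

Consider $N$ independent plants
$$x^i_{k+1}=A_ix^i_k+B_iu^i_k+w^i_k ,$$
with Gaussian initial states and independent disturbances $w^i_k\sim\mathcal N(0,W_i)$. The cost of loop $i$ is
$$J_i=\limsup_{T\to\infty}\frac1T\,\mathsf E\sum_{k<T}\big(x_k^{i\top}Q_ix^i_k+u_k^{i\top}R_iu^i_k\big).$$
Here $Q_i\succeq0$, $R_i\succ0$, $(A_i,B_i)$ is stabilizable and $(A_i,Q_i^{1/2})$ is detectable. Sensors measure the states exactly.

There are $D\ge2$ priced links. Link $d$ has delay $d$, price $\lambda_d\ge0$ per packet, and $c_d\in\{0,1,2,\dots\}$ channels. Each channel accepts one packet per step. Every sample is also sent on a free best-effort link of delay $D_0>D$, which has no capacity limit.

*Remark 1:* The best-effort link plays the role of the slowest link in [1], whose price must be paid in any case. Its delay may be arbitrarily large, and none of our bounds depends on $D_0$.

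Let $\Delta^i_k\le D_0$ be the age of the freshest sample at controller $i$. A schedule is *noise-independent* if it is independent of the initial states and disturbances, as is the optimal schedule of [1]. For such schedules we use the certainty equivalent controller of [1, Theorem 1] with its steady-state gain. Let $P_i$ be the stabilizing solution of the algebraic Riccati equation, and put
$$\Gamma_i=A_i^\top P_iB_i(R_i+B_i^\top P_iB_i)^{-1}B_i^\top P_iA_i .$$
The ages are bounded, so the state has bounded second moments. Completing the square gives
$$J_i=\operatorname{tr}(P_iW_i)+\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathsf E\,g_i(\Delta^i_k),\qquad g_i(a)=\sum_{j=0}^{a-1}\operatorname{tr}\big(\Gamma_iA_i^jW_iA_i^{j\top}\big).\tag{1}$$
Each $g_i$ is nondecreasing.

A loop that buys delay $d$ at step $k$ releases a packet with deadline $k+d$. A *manager* may send this packet at step $k'$ on link $d'$ whenever
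$$k\le k',\qquad k'+d'\le k+d.\tag{2}$$
The network starts empty at step $0$. A packet that gets no channel satisfying (2) *overflows*. We assume that it is then delivered on time by an external service of delay one, leased per packet. If controllers use packets at their deadlines, every loop behaves exactly as it would alone.

The cost of sharing is therefore measured by the *overflow rate*
$$\Omega=\limsup_{T\to\infty}\frac1T\,\mathsf E[\text{number of packets that overflow in steps }0,\dots,T-1].$$
Let $\Omega^*$ be its infimum over all managers, including those that know the future. Section III-D dispenses with the external service.

Let $\rho_d$ be the mean number of purchases of delay $d$ per step, and define
$$\gamma=\max_{0\le j\le D}\ \sum_{d\le j}(\rho_d-c_d).$$
In particular, $\gamma=0$ if the capacities cover the average loads. Throughout, $K$ denotes a positive universal constant that may change between occurrences.

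## III. OPTIMAL STRATEGIES FOR SWITCHING & LINK MANAGEMENT

### A. Optimal switching strategy

We first determine what a loop buys. In *mode* $(d,p)$, where $1\le p\le D_0-d$, it buys delay $d$ once every $p$ steps. In mode $\emptyset$ it buys nothing. Define
$$\bar g_i(d,p)=\frac1p\sum_{a=d}^{d+p-1}g_i(a),\qquad \bar g_i(\emptyset)=g_i(D_0).$$

**Proposition 1:** (a) For every noise-independent joint schedule there are probability vectors $\pi^i$ on the modes such that
$$J_i\ge\operatorname{tr}(P_iW_i)+\sum_{\mathsf m}\pi^i_{\mathsf m}\,\bar g_i(\mathsf m),$$
and the long-run average use of link $d$ is at least $\sum_{i,p}\pi^i_{d,p}/p$.

(b) At any prices, a single mode minimizes a loop's average LQG cost plus payments over all noise-independent schedules. It is found by comparing $\bar g_i(\emptyset)$ with the numbers $\bar g_i(d,p)+\lambda_d/p$.

*Proof:* See Appendix A. ∎

Part (b) accounts for the observation in [1] that essentially one link besides the slowest is used. Loops that do not synchronize their clocks thus produce periodic traffic, which we model with independent, uniformly distributed phases.

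### B. Optimal link manager

The *best-fit manager* goes through the channels at each step $k$, in any order. To a channel of link $d$ it gives the waiting packet with the earliest deadline among those with deadline at least $k+d$, if there is one. Any packet then left with deadline $k+1$ overflows. This rule is causal and needs no knowledge of the plants.

Call $(k,d)\in\mathbb Z\times\{1,\dots,D\}$ a *cell*. A finite set $S$ of cells is *closed* if $(k,d)\in S$ and $d\ge2$ imply that $(k,d-1)$ and $(k+1,d-1)$ belong to $S$. Put $\operatorname{cap}(S)=\sum_{(k,d)\in S}c_d$. Let $n_T(S)$ count the purchases made in cells of $S$ with $0\le k<T$.

**Theorem 1:** Suppose that only the packets of steps $0,\dots,T-1$ are released. For every realization, the least possible number of overflows is
$$O_T=\max_{S\text{ closed}}\big[n_T(S)-\operatorname{cap}(S)\big],\tag{3}$$
and best fit attains it. Hence best fit attains $\Omega^*=\limsup_T\mathsf E\,O_T/T$.

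*Proof:* See Appendix B. This is the greedy argument for up-right matching [10], [11] in the present coordinates. ∎

### C. The overflow rate

We regard the purchases of each loop as defined for all $k\in\mathbb Z$. Let $n_i(I)$ be the number of purchases of loop $i$ in an interval $I$ of $|I|$ steps.

**Definition 1:** Let $\kappa\ge1$ be an integer. Loop $i$ is *$\kappa$-regular* if it satisfies one of the following conditions.

(a) It always buys the same delay, and for some rate $r_i$, every interval $I$ and every $|\eta|\le1/\kappa$,
$$\log\mathsf E\exp\big(\eta(n_i(I)-r_i|I|)\big)\le\kappa\,r_i|I|\,\eta^2 .$$

(b) It buys at most one packet per step, with any delay. Its choices form a stationary sequence, and choices that are pairwise at least $\kappa$ steps apart are mutually independent.

Condition (a) requires no decay of correlations. Condition (b) covers time-invariant switching rules that depend on the last $\kappa$ disturbances.

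**Proposition 2:** A periodic loop with uniform phase is $1$-regular. Suppose instead that a loop buys a fixed delay at the epochs of a stationary renewal process whose gaps never exceed $\beta$ times their mean. Then it is $\lceil K\beta^4\rceil$-regular.

*Proof:* See Appendix C. ∎

The next two theorems are the central results.

**Theorem 2:** Let the loops be independent and $\kappa$-regular, and let $\rho_d\le c$ for all $d$, where $c\ge1$. For any capacities,
$$\gamma\ \le\ \Omega^*\ \le\ \gamma+K\kappa\sqrt c\,\log^{3/4}D .$$

*Proof:* See Appendix D. ∎

**Theorem 3:** Let $2\le D'\le D$. Suppose that the delays $1,\dots,D'$ are bought only by periodic loops with independent uniform phases and periods at least $D'$. Suppose also that $\rho_d=c_d=c\ge1$ for $d\le D'$. Then
$$\Omega^*\ge K^{-1}\sqrt c\,\log^{3/4}D' .$$
A manager that never holds packets has $\Omega\ge K^{-1}\sqrt{cD'}$. A manager that uses only the purchased link has $\Omega\ge K^{-1}D'\sqrt c$.

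*Proof:* See Appendix E. ∎

When the hypotheses of Theorem 3 hold with $D'=D$, the two theorems give
$$\Omega^*=\Theta\big(\sqrt c\,\log^{3/4}D\big),\tag{4}$$
uniformly in $c$, $N$, the periods and the plants.

*Remark 2:* Adding $s$ channels, on any links, lowers $\Omega^*$ by at most $s$. Thus (4) is also a lower bound on the order of the reserve needed to halve the overflow of these loops.

### D. Capacity as a hard constraint

With strictly periodic sampling, loops with coprime periods eventually transmit all at once. To exclude overflow entirely, we let the network choose the phases and request some samples early. The external service is no longer used.

**Theorem 4:** Let each loop be assigned a mode $\mathsf m_i$, with resulting loads $\rho_d\le c$, where $c\ge1$. Add
$$s=\big\lceil\gamma+K\sqrt c\,\log^{3/4}(cD)\big\rceil$$
channels to link $1$. Then there is a deterministic schedule that respects all capacities at every step and has the following property. A loop with mode $(d,p)$ is sampled at least once in every $p$ consecutive steps, and each of these samples is delivered within $d$ steps. In particular,
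$$J_i\le\operatorname{tr}(P_iW_i)+\bar g_i(\mathsf m_i)\qquad\text{for every }i .$$

*Proof:* See Appendix F. ∎

**Theorem 5:** Let $c_d\le c$ for all $d$, where $c\ge1$. Call a noise-independent schedule *feasible on average* if its long-run average use of each link $d$ is at most $c_d$. Add
$$s=\big\lceil K\sqrt{c+\log D}\,\log^{3/4}(cD)\big\rceil$$
channels to link $1$, and impose the enlarged capacities at every step.

(a) For every schedule that is feasible on average, some deterministic schedule on the enlarged network gives every loop a cost that is no larger.

(b) There are prices $\lambda_d\ge0$ and modes $\mathsf m_i$, each optimal for its loop at these prices, that the enlarged network can serve as in Theorem 4. The resulting cost $\sum_iJ_i$ is at most that of every schedule that is feasible on average.

*Proof:* See Appendix G. ∎

*Remark 3:* By part (a), any fairness criterion that is nondecreasing in $(J_1,\dots,J_N)$ can be optimized over the vectors $\pi^i$ of Proposition 1, and its optimal value is then achievable on the enlarged network. For the min-max criterion this is a linear program. The prices in part (b) are the multipliers of the linear program for the total cost.

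## IV. EXAMPLES

### A. Example 1: Identical integrators

Let all plants be the same scalar integrator, so that $g_i(a)=va$ for some $v>0$. Let $D_0\ge2D$, $c_d=c$ and $N=c\sum_d(2D-d)$. Set
$$\lambda_d=\tfrac v2(2D-d)(2D-d+1).$$
We have
$$p\,\big[\bar g_i(d,p)+\lambda_d/p-2Dv\big]=\lambda_d-v\sum_{a=d}^{d+p-1}(2D-a)\ge0,$$
with equality at $p=2D-d$. Since $\bar g_i(\emptyset)\ge2Dv$, every mode $(d,2D-d)$ is optimal.

Placing $c(2D-d)$ loops on link $d$ clears the market exactly, and all periods are at least $D$. With independent uniform phases, (4) applies. The lower bound is thus attained by identical scalar plants at market-clearing prices.

### B. Example 2: Event-triggered loops

Let the plants be arbitrary, stable or not. Each sensor computes the prediction error accumulated since its last purchased sample. It buys a fixed delay when this error leaves a given set, or when a timeout expires. The error restarts at each purchase, so the gaps are independent and identically distributed.

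Suppose that each timeout is at most $\beta$ times the mean gap, that the purchases are in steady state, and that $\rho_d\le\min(c_d,c)$ with $c\ge1$. By Proposition 2 and Theorem 2, every loop keeps its stand-alone performance, while the network leases at most $K\beta^4\sqrt c\log^{3/4}D$ packets per step on average.

## V. CONCLUSION

We studied the capacity that a network needs in order to honor a menu of priced delays for many LQG loops. Holding packets and moving them to faster links pools the fluctuations of all delay classes. For unsynchronized periodic loops with periods at least $D$, on links fully loaded at rate $c$, the optimal overflow rate has order $\sqrt c\log^{3/4}D$, and a causal greedy rule attains it. With coordinated sampling, average capacity constraints on noise-independent schedules can be made hard using a reserve that is polylogarithmic in $D$ for fixed $c$.

## VI. DISCUSSION

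The lower bound concerns loops that choose their own phases. We do not claim that the reserves in Theorems 4 and 5 are optimal. They improve on the link-by-link reserve $O(D\log(c+1))$ obtained from [7] when $c$ is below roughly $D^2$, but not when $c$ is much larger. Whether a bounded reserve suffices for bounded $c$ remains open.

Theorem 5 compares with noise-independent schedules, which is the setting of [1]. It makes no comparison with state-dependent scheduling. Finally, the constants in our proofs are large and have not been optimized. The bounds are scaling laws, whereas the optimality of best fit is exact for every $D$.

## VII. APPENDIX

### A. Proof of Proposition 1

We may assume that each packet carries the sample taken at its departure, since this only lowers the ages. Fix $T$. Attribute each step $k<T$ with $\Delta^i_k<D_0$ to the packet that first delivered the freshest sample.

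A sample that is ever the freshest is so from its first delivery until it is superseded. The steps attributed to a packet on link $d$ therefore form a run with ages $d,\dots,d+p-1$, for some mode $(d,p)$. Let $\pi^i_{d,p}(T)$ be the expected fraction of steps in such runs, and let $\pi^i_\emptyset(T)$ be the remaining fraction.

The time average of $\mathsf E\,g_i(\Delta_k^i)$ equals $\sum_{\mathsf m}\pi^i_{\mathsf m}(T)\bar g_i(\mathsf m)+O(1/T)$. The expected number of packets that loop $i$ sends on link $d$ is at least $T\sum_p\pi^i_{d,p}(T)/p$. Passing to a subsequence on which all fractions converge proves (a).

The same subsequence bounds age cost plus payments from below by a convex combination of the values listed in (b). Each value is attained by its mode, which proves (b). ∎

### B. Proof of Theorem 1

Call a channel at a given step a *slot*. Order the slots as best fit visits them. Suppose that a maximum matching of packets to slots agrees with best fit before slot $\sigma$. If best fit leaves $\sigma$ empty, so does the matching.

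Otherwise, let best fit choose packet $a$. If the matching leaves $\sigma$ empty, move $a$ to $\sigma$. If it places $b\ne a$ there, then $b$ has already been released and its deadline is no earlier than that of $a$. Hence $b$ can use any later slot that $a$ can use. Give $\sigma$ to $a$, and give $b$ the former slot of $a$, if there was one. The matching remains maximum. By induction, best fit produces a maximum matching.

By (2), the slots available to a set of packets are those in the smallest closed set containing their cells. The deficiency form of Hall's theorem now gives (3).

With unending releases, causality shows that best fit has at most $O_T$ overflows before step $T$. Every manager has at least $O_T$ overflows before step $T+D$. This proves the last claim. ∎

### C. Proof of Proposition 2

For a periodic loop, $n_i(I)-\lfloor r_i|I|\rfloor$ is a Bernoulli variable with mean at most $r_i|I|$. Put $\psi(u)=e^u-1-u$. The logarithm in Definition 1(a) is at most $r_i|I|\psi(\eta)\le r_i|I|\eta^2$ for $|\eta|\le1$.

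For the renewal process, let the gaps have mean $\mu$. Put $n=n_i(I)$, $v=|I|/\mu$ and $X=n-v$. Let $\tau_1,\tau_2,\dots$ be the gaps that follow the first purchase at or after the start of $I$. Then $n$ is a bounded stopping time, and $\sum_{j\le n}\tau_j$ differs from $|I|$ by at most $\beta\mu$. Thus $Y=\sum_{j\le n}(1-\tau_j/\mu)$ satisfies $|X-Y|\le\beta$.

Hoeffding's lemma and optional stopping give $\mathsf E\exp(\zeta Y-\zeta^2\beta^2n/8)\le1$ for all real $\zeta$. For $|\eta|\le\beta^{-2}$, choose $|\zeta|\le2|\eta|$ with $\zeta-\zeta^2\beta^2/8=\eta$. Then
$$\mathsf E\,e^{\eta X}\le\exp\big(2\beta|\eta|+\beta^2v\eta^2/2\big).\tag{5}$$
This inequality does not use stationarity.

Put $\eta_0=\beta^{-2}/\max(1,\sqrt v)$. We claim that $\mathsf E\,\psi(\eta_0|X|)\le K\min(1,v)$. For $v\ge1$ this follows from (5). For $v<1$, the event $n=0$ contributes at most $v^2$, and the event $n\ge1$ has probability at most $v$. On the latter event, $|X|$ is at most one plus the number of purchases in the $|I|$ steps after the first. Inequality (5) bounds the conditional exponential moment of that number, which proves the claim.

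Since $\mathsf EX=0$, for $|\eta|\le\eta_0$ we obtain
$$\mathsf E\,e^{\eta X}\le1+(\eta/\eta_0)^2\,\mathsf E\,\psi(\eta_0|X|)\le1+K\beta^4v\eta^2 .$$
If $\eta_0<|\eta|\le\beta^{-2}$, then $v>1$ and $2\beta|\eta|\le2\beta^3v\eta^2$, so (5) suffices. ∎

### D. Proof of Theorem 2

Let $\xi_{k,d}$ be the number of purchases in cell $(k,d)$ minus $\rho_d$. Represent this cell by the diamond
$$\{(x,y):|x-2k-d|+|y-d|\le1\}.$$
The diamonds have area $2$ and disjoint interiors. Define $\xi(x,y)=\xi_{k,d}/2$ on the diamond of $(k,d)$, and $\xi=0$ elsewhere. Note that $\xi\ge-c/2$.

A *profile* is a nonnegative $1$-Lipschitz function that is integer-valued at integers and affine between consecutive integers. For a closed set $S$, put
$$H_S(x)=\max\Big\{0,\ \max_{(k,d)\in S}\big(d+1-|x-2k-d|\big)\Big\}.$$
At each integer, all tents in this maximum have the same parity. Hence $H_S$ is a profile, and $H_S\le D+1$.

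In the coordinates $\frac{x-y}2,\frac{x+y}2$, the diamond of $(k,d)$ is the unit square centered at $(k,k+d)$. Its tent therefore covers exactly the diamonds of the cells satisfying (2), up to boundaries. Consequently,
$$\xi(S):=\sum_{(k,d)\in S}\xi_{k,d}=\int\!\!\int_0^{H_S(x)}\xi\,dy\,dx .\tag{6}$$

Let $S_1$ be the set of cells of $S$ with $d=1$. For each $k$, the delays present in $S$ form an initial segment of $\{1,\dots,D\}$. Thus
$$n_T(S)-\operatorname{cap}(S)\le\xi(S)+\gamma|S_1|.\tag{7}$$

The following two lemmas hold under the hypotheses of Theorem 2.

**Lemma 1:** Let $f=\sum_j\alpha_j1_{C_j}$ be a finite sum, where the $C_j$ are bounded convex sets in the plane. Let $|C_j^y|$ be the length of the horizontal section of $C_j$ at height $y$, and put $F(y)=\sum_j|\alpha_j|\,|C_j^y|^{1/2}$. If $|\eta|\sum_j|\alpha_j|\le1/(2\kappa)$, then
$$\log\mathsf E\exp\Big(\eta\int f\xi\Big)\le4\kappa c\,\eta^2\int F(y)^2\,dy .$$

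*Proof:* Write $\int f\xi=\sum_iX_i$, where $X_i$ is the centered contribution of loop $i$. Put $\Phi_d=\int_{d-1}^{d+1}F^2$.

Suppose that loop $i$ satisfies Definition 1(a) with delay $d$. By convexity,
$$I_{j,u,v}=\{k:(2k+d+u,\,d+v)\in C_j\}$$
is an interval. We have
$$X_i=\sum_j\frac{\alpha_j}2\iint_{|u|+|v|\le1}\big(n_i(I_{j,u,v})-r_i|I_{j,u,v}|\big)\,du\,dv .$$
Only finitely many intervals occur. Hence $X_i=\sum_la_l(n_i(I_l)-r_i|I_l|)$, where we keep only nonzero terms and $U:=\sum_l|a_l|\le\sum_j|\alpha_j|$.

Put $V=\sum_l|a_l||I_l|^{1/2}$. Enlarge the domain of integration to $[-1,1]^2$ and use $\int_{-1}^1|I_{j,u,v}|\,du=|C_j^{d+v}|$. Two applications of Cauchy–Schwarz give
$$V\le2^{-1/2}\int_{-1}^1F(d+v)\,dv\le\Phi_d^{1/2}.$$
Apply Hölder's inequality with the weights
$$\omega_l=\frac{|a_l||I_l|^{1/2}}{2V}+\frac{|a_l|}{2U},$$
which sum to one. Since $|\eta a_l|/\omega_l\le2|\eta|U\le1/\kappa$, we obtain
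$$\log\mathsf E\,e^{\eta X_i}\le\kappa r_i\eta^2\sum_l\frac{a_l^2|I_l|}{\omega_l}\le2\kappa r_i\eta^2V^2\le2\kappa r_i\eta^2\Phi_d .$$

Suppose next that loop $i$ satisfies Definition 1(b) and buys delay $d$ with probability $r_{i,d}$. Let $\bar f_{k,d}$ be the mean of $f$ on the diamond of $(k,d)$. Apply Hölder's inequality to the $\kappa$ residue classes of $k$ modulo $\kappa$, and use $e^u\le1+u+u^2$ for $|u|\le1$. This gives
$$\log\mathsf E\,e^{\eta X_i}\le\kappa\eta^2\sum_{k,d}r_{i,d}\bar f_{k,d}^{\,2}\le\kappa\eta^2\sum_dr_{i,d}\Phi_d .$$
The last step uses Jensen's inequality and $\|f(\cdot,y)\|_2\le F(y)$.

Sum these bounds over the independent loops, using $\rho_d\le c$ and $\sum_d\Phi_d\le2\int F^2$. ∎

**Lemma 2:** Let $\nu\ge1$ be an integer, let $m=\lceil\sqrt\nu\rceil$, and let $\ell_*$ be the least number in $\{1,2,4,\dots\}$ with $\ell_*\ge\sqrt{m/c}$. Let $\mathcal B$ be an interval with integer endpoints whose length $L$ is a power of two, with $\ell_*\le L\le2^\nu$. Put
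$$Y_{\mathcal B}=\max_H\int_{\mathcal B}\int_0^{H(x)}\xi\,dy\,dx,$$
where $H$ ranges over the profiles on $\mathcal B$ with $H\le L$. Then, for $t\ge0$,
$$\Pr\big[Y_{\mathcal B}>K\kappa L\sqrt c\,\nu^{-1/4}(\nu+t)\big]\le e^{-t}.$$

*Proof:* We write the region under $H$ as an integral of test functions, each concentrated around one point $x$. The union bound is taken separately for each $x$. No independence between different times is then needed.

*Step 1: Coarsening.* If $\ell_*=1$, put $G=H$. Otherwise, divide $\mathcal B$ into intervals of length $\ell_*$. Put $G=\ell_*\lceil H/\ell_*\rceil+\ell_*$ at their endpoints and interpolate linearly. Then $G$ is $1$-Lipschitz, $H\le G\le H+3\ell_*$, and $\ell_*<2\sqrt{m/c}$.

In both cases $0\le G\le4L$. Since $\xi\ge-c/2$,
$$\int_{\mathcal B}\int_0^H\xi\ \le\ \int_{\mathcal B}\int_0^G\xi+3L\sqrt{cm}.\tag{8}$$

*Step 2: Local codes.* Let $\ell_j=2^{-j}L$ for $0\le j\le q$, where $\ell_q=\ell_*$ and $q\le\nu$. For $x\in\mathcal B$, let $I_j$ be the dyadic subinterval of length $\ell_j$ containing $x$. Round the values of $G$ at the endpoints of $I_j$ to nearest multiples of $\ell_j/m$. Let $G_j$ be the affine function through the rounded values, and put $G_{-1}=0$. Note that $G_q=G$ on $I_q$.

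At the endpoints of $I_j$, the difference $G_j-G_{j-1}$ takes values $a_j\ell_j/m$ and $b_j\ell_j/m$ with integers $a_j,b_j$. Call $\omega=(a_j,b_j)_{j=0}^q$ the *code* of $G$ at $x$. Put
$$z_j=\max(|a_j|,|b_j|),\qquad|\omega|=\sum_jz_j .$$
For $j\ge1$, let $\delta_j$ be the difference between the chord slopes of $G$ on $I_j$ and on $I_{j-1}$. Then $z_0\le4m$ and $z_j\le m|\delta_j|+3/2$.

For uniform $x$, the chord slopes form a martingale bounded by $1$. The mean of $\sum_j\delta_j^2$ is therefore at most $1$, and the mean of $\sum_j|\delta_j|$ is at most $\sqrt\nu$. Hence
$$\frac1L\int_{\mathcal B}|\omega(x)|\,dx\le4m+m\sqrt\nu+\tfrac32\nu\le12\nu .\tag{9}$$

Conversely, $x$ and any $\omega\in\mathbb Z^{2(q+1)}$ determine affine functions $G_0,\dots,G_q$. Define
$$f_{x,\omega}(x',y)=\sum_{j=0}^q\frac{1_{I_j}(x')}{\ell_j}\Big(1\{y\le G_j(x')\}-1\{y\le G_{j-1}(x')\}\Big).$$
For the codes of $G$, integration over $x$ cancels the factors $1/\ell_j$, and the sum telescopes. Thus
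$$\int_{\mathcal B}\int_0^G\xi=\int_{\mathcal B}\Big(\int f_{x,\omega(x)}\,\xi\Big)dx .\tag{10}$$

*Step 3: One code.* Fix $x$ and any $\omega$. Put $e_j=z_j/m$, and let $\sigma_j$ be the absolute slope of $G_{j-1}$. Terms with $e_j=0$ vanish and are omitted.

The $j$th term of $f_{x,\omega}$ is $1/\ell_j$ times a difference of indicators of two disjoint convex sets. Both sets lie in the parallelogram
$$\{(x',y):x'\in I_j,\ |y-G_{j-1}(x')|\le e_j\ell_j\}.$$
Its vertical extent is $h_j=(\sigma_j+2e_j)\ell_j$. Its horizontal sections have length at most
$$\frac{2e_j\ell_j}{\max(2e_j,\sigma_j)}\le\frac{4e_j\ell_j^2}{h_j}.$$
The contribution $F_j$ of this term to the function $F$ of Lemma 1 is therefore at most $\sqrt{8e_j/h_j}$. It is supported on an interval of length $h_j$.

For $j\le k$, put $E_{jk}=e_j+\dots+e_k$. Since $\sigma_{l+1}\le\sigma_l+2e_l$,
$$\sigma_k+2e_k\le\sigma_j+2E_{jk}\le(\sigma_j+2e_j)E_{jk}/e_j .$$
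It follows that $h_k/h_j\le2^{j-k}E_{jk}/e_j$, and
$$\int F_jF_k\le8\sqrt{e_je_kh_k/h_j}\le8\cdot2^{(j-k)/2}E_{jk}.$$
Summing over the pairs gives
$$\int F^2\le16\sum_le_l\sum_{j\le l\le k}2^{(j-k)/2}\le\frac{16}{(1-2^{-1/2})^2}\sum_le_l\le\frac{192\,|\omega|}m .$$

Take $\eta=\sqrt{m/c}/(32\kappa)$. The absolute values of the coefficients of $f_{x,\omega}$ sum to at most $4/\ell_*$, so Lemma 1 applies. It yields
$$\mathsf E\exp\Big(\eta\int f_{x,\omega}\,\xi\Big)\le e^{|\omega|}.$$

*Step 4: All codes.* Define
$$Z_x=\sum_\omega\exp\Big(\eta\int f_{x,\omega}\,\xi-3|\omega|\Big),\qquad Z=\frac1L\int_{\mathcal B}Z_x\,dx .$$
These variables do not depend on $H$. For $z\ge1$ there are $8z$ integer pairs with maximum modulus $z$, so
$$\mathsf E\,Z\le\Big(1+\sum_{z\ge1}8ze^{-2z}\Big)^{q+1}\le e^{\nu+1}.$$
Every code satisfies $\eta\int f_{x,\omega}\xi\le3|\omega|+\log Z_x$. Combining this with (8)–(10) and Jensen's inequality gives
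$$Y_{\mathcal B}/L\le\eta^{-1}(36\nu+\log Z)+3\sqrt{cm}.$$
By Markov's inequality, $\log Z\le\nu+1+t$ except with probability at most $e^{-t}$. The lemma follows because $\sqrt\nu\le m\le2\sqrt\nu$. ∎

To prove the theorem, take $\nu=\lceil\log_2(D+1)\rceil$ and $L=2^\nu$. Lemma 2 gives
$$\mathsf E\,Y_{\mathcal B}\le K\kappa L\sqrt c\,\nu^{3/4}.$$
In (3) it suffices to consider sets whose cells satisfy $k\ge0$ and $k+d\le T+D$. Their profiles are supported in $[-1,2(T+D)+1]$, and $|S_1|\le T+D$. Cover this interval by $2T/L+O(1)$ consecutive blocks of length $L$. By (6) and (7),
$$O_T\le\gamma(T+D)+\sum_{\mathcal B}Y_{\mathcal B}.$$
Taking expectations proves the upper bound.

For the lower bound, let $j$ attain the maximum that defines $\gamma$. The closed set $\{(k,d):d\le j,\ k\ge0,\ k+d\le T\}$ gives $\mathsf E\,O_T\ge\gamma T-O(1)$. ∎

### E. Proof of Theorem 3

Let $X$ be a centered Poisson variable, or a centered sum of independent Bernoulli variables, with variance $v\ge1/2$. Then $\mathsf EX^4\le3v^2+v\le5v^2$. Hölder's inequality gives
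$$\mathsf EX^+=\tfrac12\mathsf E|X|\ge\frac{v^{3/2}}{2(\mathsf EX^4)^{1/2}}\ge\frac{\sqrt v}5 .\tag{11}$$

All periods on links $d\le D'$ are at least $2$. The number of purchases of such a delay in one step therefore has mean $c$ and variance at least $c/2$. Applying (11) to the total over these links proves the bound for managers that never hold packets. Applying it to each link proves the bound for managers that use only the purchased link.

Applying (11) to link $1$ gives $\Omega^*\ge\sqrt c/K$. It remains to treat $D'$ larger than a universal constant. Let $q$ be the largest integer such that $L=4\cdot8^{2q+2}$ satisfies $L^2\le D'$. Then $q\ge K^{-1}\log D'$. We work with the cells $0\le k<L$, $1\le d\le L$.

*Step 1: Poisson approximation.* We use the following consequence of [14]. A sum of independent Bernoulli variables with means $\theta_i$ and total mean $\mu$ can be coupled with a Poisson variable of mean $\mu$ so that their expected absolute difference is at most $3\mu^{-1/2}\sum_i\theta_i^2$.

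In the $L$ steps considered, a loop of period $p_i$ buys one packet with probability $L/p_i\le L/D'$, and otherwise buys none. Given a purchase, its time is uniform. For each delay, couple the number of purchases with a Poisson variable of mean $cL$, and use the same times for the common packets.

The new cell counts are independent Poisson variables of mean $c$. The expected total difference from the true counts is at most
$$L\cdot3\sqrt{cL}\,\frac L{D'}\le3\sqrt{cL}.\tag{12}$$

*Step 2: An overloaded closed set.* We adapt the multiscale construction of Shor [11] to the Poisson counts. Let
$$h_0(x)=\tfrac12\min(x,L-x),\qquad\varepsilon=\frac1{8\sqrt q}.$$
At level $j=0,\dots,q-1$, divide $[L/4,L/2]$ into segments of length $\ell=8^{-j}L/4$. The current function $h_j$ is affine on each segment. Call a segment *active* if the slope of $h_j$ on it lies in $[1/4,3/4]$.

The *core* of an active segment consists of the cells $(k,d)$ with $k$ in its middle half and $|d-h_j(k)|\le\varepsilon\ell/16$. Let $X$ be the centered number of purchases in the core. On this segment, set
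$$h_{j+1}(x)=h_j(x)\pm\varepsilon\operatorname{dist}(x,\text{endpoints of the segment}),$$
with the plus sign exactly when $X>0$. Elsewhere set $h_{j+1}=h_j$.

On $[L/4,L/2]$ we have $L/8\le h_0\le L/4$. All curves and all bands defining the cores stay within $\varepsilon L/4$ of $h_0$, so they lie at heights in $(0,L)$. Since $\varepsilon\ell\ge8$, each core has at least $\varepsilon\ell^2/32$ cells.

The final function $h_q$ is $1$-Lipschitz and vanishes at $0$ and $L$. Hence
$$S=\{(k,d):0\le k<L,\ 1\le d\le h_q(k)\}$$
is closed.

*Step 3: Its expected excess.* On the middle half of an active segment, the curve moves by at least $\varepsilon\ell/4$. Its core is thus at vertical distance at least $3\varepsilon\ell/16$ from $h_{j+1}$. All later moves total at most $\varepsilon\ell/14$. All later cores lie within $\varepsilon\ell/14+\varepsilon\ell/128<3\varepsilon\ell/16$ of $h_{j+1}$.

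Consequently, the cores are pairwise disjoint. Each core lies entirely in $S$ if $X>0$, and entirely outside $S$ otherwise.

Given the earlier observations, the count of a new core is Poisson. By (11), its expected contribution to the excess of $S$ is
$$\mathsf EX^+\ge\tfrac15\,\ell\sqrt{c\varepsilon/32}.$$
For any fixed cell, the event that it lies in $S$ and in no core does not depend on its own count. Such cells contribute zero in expectation.

Fix the counts and choose a uniform point of $[L/4,L/2]$. The slopes of $h_0,h_1,\dots$ at this point form a martingale that starts at $1/2$ and has increments $0$ or $\pm\varepsilon$. Its variance is at most $q\varepsilon^2=1/64$. By Chebyshev's inequality, at least three quarters of the segments are active at every level. The expected excess of $S$ is therefore at least
$$q\cdot\frac{3L}{16}\cdot\frac15\sqrt{\frac{c\varepsilon}{32}}\ \ge\ \frac{L\sqrt c\,q^{3/4}}{500}.$$

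For large $D'$, the error (12) is at most half of this quantity. Repeat the construction in consecutive blocks of $L$ steps. The resulting sets are disjoint and their union is closed. Theorem 1 gives $\Omega^*\ge\sqrt c\,q^{3/4}/1000$. ∎

### F. Proof of Theorem 4

Loops in mode $\emptyset$ need no channel. Put
$$\bar p=4\lceil c\rceil D,\qquad M=\bar p^{\,2},\qquad\nu=4\lceil\log_2\bar p\rceil .$$
A *stream of period $p$* is a sequence of requests with gaps at most $p$, and its load is $1/p$. Initially each loop is one stream.

*Step 1: Bounding the periods.* We use the folding operation of pinwheel scheduling [8], separately for each delay.

First round every period $p>\bar p$ down to $2^j\lfloor p/2^j\rfloor$, where $\bar p/2<p/2^j\le\bar p$. This multiplies its load by at most $1+2/\bar p$.

While two periods exceed $\bar p$, take the two largest, $a\ge b$. Replace them by one stream of period $b/2$ that serves them alternately. This period is an integer, because all periods retain the form $2^ju$ with an integer $u\le\bar p$. If a single period $a>\bar p$ remains, lower it to $\bar p$.

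The load increments $1/b-1/a$ and $1/\bar p-1/a$ are lengths of nonoverlapping subintervals of $[0,1/\bar p]$. The load of each delay has therefore increased by at most $3c/\bar p<1/D$ in all.

*Step 2: A common frame.* For a stream of period $p\le\bar p$, put $r=\lceil M/p\rceil/M$. Let it request at the times $\lfloor(j+U)/r\rfloor$, $j\in\mathbb Z$. The variables $U$ are uniform on $[0,1)$ and independent across streams.

The gaps are at most $p$, and the pattern repeats every $M$ steps. The count in an interval $I$ has mean $r|I|$ and equals $\lfloor r|I|\rfloor$ or $\lceil r|I|\rceil$. As in Appendix C, the stream is $1$-regular.

Also $r\le(1+1/\bar p)/p$. Steps 1 and 2 thus add at most $2$ to the total load of the network, and each delay now has load at most $c'=3c$. Define $m$ and $\ell_*$ as in Lemma 2, with $c'$ in place of $c$.

*Step 3: The shortest delays.* If $\ell_*>1$, the streams with delay $d<\ell_*$ have total load at most $c'\ell_*<2\sqrt{c'm}$. We serve them separately on link $1$.

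Round their periods down to powers of two, which at most doubles their load. Assign them residue classes on dedicated channels in increasing order of period. At each stage the free slots form a union of residue classes modulo the current period. Hence $\lceil4\sqrt{c'm}\rceil$ channels suffice.

Let $\xi$ be the centered field of the remaining streams. It vanishes on cells with $d<\ell_*$.

*Step 4: Choosing the phases.* The field has period $2M$ in $x$. Up to this periodicity, Lemma 2 concerns at most $2M(\nu+1)$ intervals. This number is less than $e^\nu$, since $M\le2^{\nu/2}$ and $\nu\ge12$. Taking $t=\nu$, we can fix the phases so that all these intervals satisfy
$$Y_{\mathcal B}\le\chi|\mathcal B|,\qquad\chi=K\sqrt c\,\nu^{3/4}.$$

Let $S$ be closed. The set $\{H_S>0\}$ is the union of the intervals $(2k-1,2k+3)$ over $(k,1)\in S_1$. Its length is at most $4|S_1|$. Consider one of its components, of length $w$. On this component $H_S\le\min(w/2,D+1)$.

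- If $w<\ell_*$, the component contributes zero to (6).
- If $\ell_*\le w\le2^\nu$, cover it by one interval of Lemma 2 of length less than $2w$.
- If $w>2^\nu$, cover it by consecutive intervals of length $2^\nu\ge D+1$, with total length less than $2w$.

In the last two cases, extend the profile by zero outside the component. Its contribution to (6) is then at most $2w\chi$. Thus $\xi(S)\le8\chi|S_1|$, and (7) gives
$$n_T(S)-\operatorname{cap}(S)\le(\gamma+2+8\chi)|S_1| .$$
Each additional channel on link $1$ increases $\operatorname{cap}(S)$ by $|S_1|$. With $\lceil\gamma+2+8\chi\rceil$ further channels, $O_T=0$ for every $T$, so best fit never overflows. Including the channels of Step 3, the reserve has the stated size.

Finally, consider a loop with mode $(d,p)$. If its packets were delivered exactly at their deadlines, its ages would run through $d,\dots,d+p'-1$ for successive gaps $p'\le p$. Each run has mean cost $\bar g_i(d,p')\le\bar g_i(d,p)$. Earlier delivery only lowers the ages, so (1) proves the cost bound. ∎

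### G. Proof of Theorem 5

Let $\pi=(\pi^i)$ be probability vectors with link loads $\sum_{i,p}\pi^i_{d,p}/p\le c_d$. Put $b=2\lceil\log_2(2D)\rceil+1$. We show that $\pi$ is a convex combination of assignments of one mode to each loop. In each assignment, the cumulative load of links $1,\dots,j$ will differ from that of $\pi$ by at most $b$, for every $j$. The argument is iterated rounding with grouped constraints, as in [15].

Consider a polytope defined by nonnegativity, the equations $\sum_{\mathsf m}\pi^i_{\mathsf m}=1$, and $e$ further equations. Suppose that a vertex has $q$ fractional coordinates. They belong to at most $q/2$ loops, and their columns are linearly independent. Hence $q\le q/2+e$, that is, $q\le2e$.

First decompose $\pi$ into vertices while preserving the $D$ link loads. Each vertex has $q\le2D$ fractional coordinates.

Now repeat the following operation. Fix the integral coordinates. Sort the fractional ones by delay, with mode $\emptyset$ last, and form $\lceil q/4\rceil$ consecutive groups of at most four. Decompose into vertices while preserving the load of each group. The new number of fractional coordinates is at most $2\lceil q/4\rceil\le(q+3)/2$.

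A cumulative load cuts at most one group, and one side of the cut has at most two coordinates. It therefore changes by at most $2$ in each round. After $\lceil\log_2(2D)\rceil$ rounds, at most three fractional coordinates remain, and they belong to one loop. Decomposing that loop into its modes changes each cumulative load by at most $1$. This proves the claim.

Every resulting assignment has $\gamma\le b$ and $\rho_d\le c+2b$. Theorem 4 serves each of them with a reserve of at most
$$\big\lceil b+K\sqrt{c+2b}\,\log^{3/4}((c+2b)D)\big\rceil\le s,$$
provided the constant in $s$ is large enough.

For (a), take $\pi$ from Proposition 1(a), and let $\alpha_1,\alpha_2,\dots$ be the weights of the finitely many assignments. In round $t=1,2,\dots$, run the schedule of assignment $l$ for $\lceil t\alpha_l\rceil$ steps, for each $l$ in turn. Discard waiting packets at each switch. The ages never exceed $D_0$, so each switch adds a bounded cost. By (1),
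$$J_i\le\operatorname{tr}(P_iW_i)+\sum_{\mathsf m}\pi^i_{\mathsf m}\bar g_i(\mathsf m)\qquad\text{for every }i .$$
Proposition 1(a) completes the comparison.

For (b), let $\pi$ minimize $\sum_{i,\mathsf m}\pi^i_{\mathsf m}\bar g_i(\mathsf m)$ subject to the load constraints. This linear program is feasible because mode $\emptyset$ has no load. Let $\lambda_d\ge0$ be its optimal multipliers. By linear programming duality, every mode in the support of $\pi^i$ is optimal for loop $i$ at these prices.

The assignments in the decomposition use only such modes, and at least one has total cost no larger than that of $\pi$. Apply Theorem 4 to this assignment. Proposition 1(a) gives the comparison with every schedule that is feasible on average. ∎
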